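# Strong Substitutes: Lower Bounds for the DC Auction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The DC auction algorithm of Baldwin, Bichler, Fichtl and Klemperer finds equilibrium prices in a strong substitutes product-mix auction with $n$ goods and $k$ negative bids in $O\big(\binom{n+k}{n}\big)$ iterations. We show that, with worst-case tie-breaking and starting price, this bound is sharp up to a factor $2^{O(\min(n,k))}$. We also prove that the algorithm is not polynomial when ties are broken by any demand oracle, that is, by any rule that sees the negative bids and the current price, but neither the positive bids nor earlier prices. Every such rule, even a randomized one, needs $2^{\Omega(n^{1/4})}$ iterations on some valid auction with polynomially many unit-weight bids. The rule suggested with the algorithm needs $2^{\Omega(n)}$. Long-step steepest descent solves the same auctions in polynomial time.

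**Keywords** Competitive equilibrium · Strong substitutes · Product-Mix auction · DC programming · Lower bounds

## 1 Introduction

This paper studies how many linear programs the DC (difference of convex functions) auction algorithm may solve before it reaches competitive equilibrium prices. The algorithm is due to Baldwin, Bichler, Fichtl and Klemperer (2024), henceforth BBFK. It is fast in their experiments, but their only general guarantee is $O\big(\binom{n+k}{n}\big)$ iterations for $n$ goods and $k$ negative bids. They regard this guarantee as pessimistic and leave sharp bounds open.

A polynomial bound might be expected, since the function being minimized is convex and other methods minimize it in polynomial time. We show that no such bound holds, either for the tie-breaking rule that BBFK suggest or for a broad class of alternatives.

### 1.1 The DC Auction Algorithm

In the Strong Substitutes Product-Mix Auction (Klemperer, 2010), preferences are expressed by positive bids together with negative bids that cancel part of their demand. The DC algorithm alternates between the two kinds of bids. It takes a bundle that the negative bids demand at the current price and adds it to the supply. It then solves a linear program to price the enlarged supply among the positive bids. If this makes no progress, it takes one steepest-descent step and restarts.

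The linear program often returns a price at which some negative bid is indifferent between goods. An implementation must therefore break ties.

*Example 1.* Suppose a bid of weight $-2$ is indifferent between goods 1 and 2, and prefers them to everything else. Let $p_1-p_2$ change by a small amount $z$. If both units were assigned to good 1, the next linear program overstates the change in the true objective by $2\max(z,0)$. If one unit was assigned to each good, it overstates it by $|z|$. An evenly split bid thus acts like friction: it holds $p_1-p_2$ in place unless the rest of the auction pushes hard enough.

Earlier negative results on DC programming do not settle the question. Kobayashi (2015) proves that minimizing a difference of $M^\natural$-convex functions is NP-hard, but the auction problem is polynomially solvable. Abbaszadehpeivasti et al. (2021) and Gratton and Toint (2026) study worst-case rates of the general DC algorithm in terms of the required accuracy, rather than exact termination in terms of input size. We know of no earlier lower bound for the DC auction algorithm.

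### 1.2 Our Contribution

Our main result concerns every *demand oracle*. This is a tie-breaking rule that may use the negative bids, the current price, the iteration number and random bits. For each oracle we construct an auction with $O(d^4)$ goods and polynomially many unit-weight bids on which the algorithm, started at zero prices, takes at least $2^d$ iterations (Theorem 1). For a randomized oracle this holds with high probability. For the lexicographic oracle suggested by BBFK, $O(d)$ goods suffice (Theorem 2).

In these iterations each linear program has a unique price solution and no restart occurs. So neither a different solver nor a better restart rule can help. Nor can the auctions be simplified by cancelling positive against negative bids at the same location. The long-step steepest-descent algorithm of Baldwin, Goldberg, Klemperer and Lock (2019) is polynomial for unit-weight bids. The two methods, which perform similarly in BBFK's experiments, are therefore far apart in the worst case.

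We then show that BBFK's bound, under the assumptions used to prove it, is within a factor $2^{O(\min(n,k))}$ of the truth (Theorem 3). Here the starting price and the ties are chosen adversarially. The worst case is thus $\Theta(k^n)$ for each fixed $n\ge2$, and $\Theta(n^k)$ for each fixed $k\ge1$. The latter is the regime of few negative bids, which BBFK consider the most relevant in practice.

Some restriction on tie-breaking is necessary in Theorem 1. A rule that also uses the previous bundle and the positive bids never makes such long restart-free runs on unit-weight bids (Proposition 3).

Our main construction runs a smaller copy of itself forwards and backwards. This idea comes from Zadeh (1973); see also Disser and Skutella (2019). Their flow algorithms remember the flow sent so far, whereas a demand oracle remembers nothing, so a different mechanism is needed. The counters behind Theorem 3 are in the tradition of lower bounds for improvement algorithms, such as Melekopoglou and Condon (1994). Proposition 3 adapts the proximal-point analysis of Chen and Teboulle (1993); see Faust et al. (2023) for the connection between that method and DC algorithms.

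### 1.3 Outline

Section 2 describes the algorithm and a way of building valid auctions. Section 3 gives the exponential lower bounds, and Section 4 treats the binomial bound. Section 5 concludes. The proofs are collected in the Appendix.

## 2 The Auction and the Algorithm

### 2.1 Formal description

There are goods $1,\dots,n$, and a good $0$ that stands for rejection. A bid $\mathbf b$ has values $b_1,\dots,b_n\in\mathbb Z_{\ge0}$ and a nonzero integer weight $w(\mathbf b)$. We set $b_0=p_0=0$ and write $z_+=\max(z,0)$. Define
$$u_\pm(p)=\sum_{\mathbf b:\ \pm w(\mathbf b)>0}|w(\mathbf b)|\max_{0\le i\le n}(b_i-p_i).$$

The bids are *valid* if $u_+-u_-$ is convex. This holds exactly when they express a strong substitutes valuation (Baldwin et al., 2019, Theorem 1). We call them *irredundant* if no negative bid has the same values as a positive bid.

An *auction* will always mean a valid, irredundant list of bids with a supply $t\in\mathbb Z^n_{\ge0}$ such that $\sum_i t_i\le\sum_{\mathbf b}w(\mathbf b)$. Its equilibrium prices are the minimizers of the Lyapunov function
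$$L(p)=u_+(p)-u_-(p)+\langle t,p\rangle .$$

Let $D_-(p)$ be the set of bundles obtained by giving each negative bid $|w(\mathbf b)|$ units of goods that maximize $b_i-p_i$, and discarding good 0. Iteration $j$ of the DC auction algorithm is as follows.

- **(a)** Choose $s^j\in D_-(p^j)$.
- **(b)** Choose an integer minimizer $p^{j+1}$ of $u_+(p)+\langle t+s^j,p\rangle$. Equivalently, the positive bids demand $t+s^j$ at $p^{j+1}$.
- **(c)** If $L(p^{j+1})=L(p^j)$, look for $e\in\pm\{0,1\}^n$ with $L(p^j+e)<L(p^j)$. Restart from $p^j+e$ if there is one, and stop otherwise.

Call an iteration *strict* if the function in (b) has a unique minimizer, and this differs from $p^j$. Since $u_-(p)\ge u_-(p^j)-\langle s^j,p-p^j\rangle$, a strict iteration has $L(p^{j+1})<L(p^j)$. It therefore neither stops nor restarts the algorithm.

### 2.2 Interpretation via network programs

We design our examples in a simpler model. Its *nodes* are $0,\dots,n$, and a *point* is a vector $x\in\mathbb R^{n+1}$ with $x_0=0$.

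**Definition 1** A *network program* consists of:

- an integer cost vector $c$;
- a nonempty set $Q$ of points, defined by constraints $x_v-x_{v'}\le q$ with $q\in\mathbb Z$;
- a list of *switches*, each with a set $S$ of nodes, $2\le|S|\le n$, integer offsets $(\beta_v)_{v\in S}$ and a positive integer weight $w$.

The *leaders* of a switch at $x$ are the nodes $v\in S$ that maximize $\beta_v-x_v$. A *setting* $\theta$ at $x$ assigns each switch a probability vector supported on its leaders. The switch then has the nonnegative *penalty*
$$w\Big(\max_{v\in S}(\beta_v-y_v)-\sum_{v\in S}\theta_v(\beta_v-y_v)\Big)$$
at a point $y$. Let $G_\theta(y)$ be $\langle c,y\rangle$ plus all the penalties. We say that $\theta$ *leads to* $x'$ if $x'$ is the unique minimizer of $G_\theta$ on $Q$. Let $s(\theta)$ be the sum of the vectors $w\theta$ over all switches, with coordinate 0 deleted.

A two-node switch can be specified by an affine form $\ell(x)=x_v-x_{v'}-q$, where $v$ is a leader when $\ell\le0$ and $v'$ is a leader when $\ell\ge0$. Its penalty is
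$$w\big(\theta_v\,\ell(y)_++\theta_{v'}\,(-\ell(y))_+\big).\tag{1}$$

**Proposition 1** *Consider a network program with $n\ge2$, $m$ constraints and total switch weight $W$. Let the integer $X\ge1$ bound the absolute values of its offsets and constraint constants. There are an auction with $n$ goods and an integer $P$ with the following properties, where $p(x)=(P+x_1,\dots,P+x_n)$ and $\|x\|_\infty,\|x'\|_\infty\le X$.*

1. *Every bundle in $D_-(p(x))$ is $s(\theta)$ for a setting $\theta$ at $x$. Every setting at $x$ with entries in $\{0,1\}$ gives such a bundle. If no switch contains node 0, then $D_-(0)=D_-(p(0))$.*
2. *If $s^j=s(\theta)$ and $\theta$ leads to an integer point $x'$, then $p(x')$ is the unique minimizer in (b).*
3. *Each switch yields one negative bid, of weight $-w$, which depends only on that switch, $n$ and $X$. There are $O(n+m+\sum|S|)$ positive bids. Bid values are $O(X)$, and the weights and supply are polynomial in $n,m,W$ and $\|c\|_1$.*

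In applications we take $X$ large enough to cover all the points that we use.

## 3 Exponential Lower Bounds

**Definition 2** A *demand oracle* chooses $s^j\in D_-(p^j)$ as a function of the list of negative bids, the price $p^j$, the number $j$ and a random seed. The *lexicographic oracle* chooses the bundle demanded at $p^j+(\varepsilon,2\varepsilon,\dots,n\varepsilon)$ for small $\varepsilon>0$.

The lexicographic oracle is the one suggested in BBFK's Appendix A.6. A general oracle need not be efficient, and need not return a vertex of the demand set.

**Theorem 1** *For every demand oracle and every $d\ge1$ there is an auction with $O(d^4)$ goods and $d^{O(1)}$ bids, all of weight $\pm1$ and with values of $O(d)$ bits, on which the first $2^d$ iterations from $p^0=0$ are strict. For a randomized oracle this holds with probability at least $1-2^{-d}$. The implied constants do not depend on the oracle.*

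**Theorem 2** *For all $d\ge1$ and $K\ge2$ there is an auction with $O(d)$ goods and $O(dK)$ bids on which, under the lexicographic oracle, the first $K^d$ iterations from $p^0=0$ are strict. The weights are polynomial in $d$ and $K$, and the values have $O(d\log K)$ bits.*

Taking $K=2$ and splitting the bids gives $2^{\Omega(n)}$ iterations with polynomially many unit-weight bids.

To prove both theorems, we first build a program that is slow whenever ties are split almost evenly, as in Example 1. We then force the oracle to split them in this way.

### 3.1 Walls and chains

A *wall* is a form $\ell(x)=x_v-x_{v'}-q$, with $q\in\mathbb Z$, together with a positive integer *strength* $\alpha$. It is *tight* at $x$ if $\ell(x)=0$. *Balanced penalties at $x$* assign each wall a function
$$\alpha^+\ell(y)_++\alpha^-(-\ell(y))_+,\qquad \alpha^++\alpha^-=2\alpha,$$
where $\alpha^-=0$ if $\ell(x)<0$, where $\alpha^+=0$ if $\ell(x)>0$, and where $|\alpha^\pm-\alpha|<\frac12$ if $\ell(x)=0$. By (1), a wall behaves like a switch of weight $2\alpha$ whose ties are split almost evenly.

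Fix $d$ and $K$, and put
$$A=2d+1,\qquad R_0=A,\qquad R_i=K(R_{i-1}+1)+1 .$$
For $0\le i\le d$ we define a *chain* $C_i$ with a *base* node $a$ and a *head* node $h$. Its *length* is $\tau=x_h-x_a$. It has two constraints $0\le\tau\le R_i$, called *stops*. For each length it has a *standard configuration*, defined up to translation.

The chain $C_0$ has no other nodes. It has walls of strength $A$ at $\tau=1,\dots,A-1$.

For $i\ge1$, the chain $C_i$ has two further nodes $g,g'$, called its *feet*. It contains an *inner chain* $C_{i-1}$ with base $g$ and head $g'$, including all walls and stops of that chain. Divide $[0,R_i]$ into $K+1$ *pauses* of length 1, alternating with $K$ *strides* of length $R_{i-1}$. All of these are closed intervals.

In the standard configuration at $\tau=0$, all coordinates are equal. As $h$ rises with $a$ fixed, $g'$ moves with $h$ during odd strides, and $g$ moves with $h$ during even strides. Otherwise the feet rest. The inner chain stays in standard configuration, and its length runs from $0$ to $R_{i-1}$ and back in successive strides.

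The chain $C_i$ has two kinds of new walls.

- For each foot $v$ and each value that $x_v-x_a$ takes in a pause, there is a *lower wall* at that value, of strength $2A+2i-1$.
- For each stride, with moving foot $v$, there is an *upper wall* at the value of $x_h-x_v$ in that stride, of strength $2A+2i$.

So a foot has one tight lower wall except in the interior of its own strides. An upper wall is tight exactly during its stride. In total, $C_d$ has $2d+2$ nodes and $O(dK)$ walls.

A *step* passes from the standard configuration of an integer length $\tau$ to that of length $\tau+\delta$, where $\delta=\pm1$. There are three types.

- A step is *free* if $\tau\in\{0,R_i\}$. All other steps of $C_0$ are *light*.
- For $i\ge1$, a step that starts at an endpoint of a stride is *heavy*.
- A step that starts in the interior of a stride has the type, light or heavy, of the step made by the inner chain.

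A number $f$ is a *suitable force* for a step if, for all balanced penalties at the starting configuration, the final configuration minimizes
$$\text{(sum of the penalties at } y)-\delta f\,(y_h-y_a)$$
subject to the stops, and is the only minimizer up to translation.

**Lemma 1** *In $C_i$, every $f\in(0,1)$ is suitable for a free step, and every $f\in[A+\frac12,2A]$ is suitable for a light step. Each heavy step has a suitable force in $[2A+\frac32,\,2A+2i+\frac12]$.*

The force required varies from step to step, while the cost vector must stay fixed. We overcome this by driving two chains in parallel and out of phase. Whenever one makes a heavy step, the other makes a light step and absorbs the remaining force.

Specifically, the *double chain* consists of two copies of $C_d$ that share the base $a=0$ and the head $h$. In the second copy, $x_h$ is replaced by $x_h+2d$ throughout. For $1\le\tau\le T:=R_d-2d$, let $x(\tau)$ be the point at which the copies are in standard configuration with lengths $\tau$ and $\tau+2d$. Since $AK^d\le R_d\le A(2K)^d$, we have $T\ge K^d$.

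**Proposition 2** *For every integer $1\le\tau<T$ and all balanced penalties at $x(\tau)$, the point $x(\tau+1)$ uniquely minimizes the sum of the penalties minus $4Ay_h$, subject to the stops.*

It remains to obtain balanced penalties from an oracle. For the lexicographic oracle, we represent each wall twice, with its goods in opposite orders. For a general oracle, we represent it many times, and a coin decides which way round each copy is attached. The coins are recorded only in the positive bids. While a wall is tight, its coins are also invisible in the price, so the oracle cannot favor one side.

### 3.2 Tie-breaking with memory

Let $D(p)$ be the aggregate demand set of all the bids, and let $W_-\ge1$ be the total absolute weight of the negative bids.

**Proposition 3** *In any iteration that follows another without a restart, one can choose $s^j\in D_-(p^j)$ with $t+s^{j-1}-s^j\in D(p^j)$. With such choices, a restart-free run from an integer price $p^0$ has $O\big(W_-\log(2+L(p^0)-\min L)\big)$ iterations.*

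Hence Theorem 1, as stated, cannot be extended to all tie-breaking rules. Note that Proposition 3 does not bound the number of restarts.

## 4 The Binomial Bound

Call a run *regular* if each $s^j$ is the only element of $D_-(p)$ for some $p$, and step (b) always returns the same price for the same bundle. These are the assumptions under which BBFK prove their bound.

Let $N(n,k)$ be the largest number of iterations in a regular run, over all auctions with $n$ goods and at most $k$ negative bids, and over all starting prices. The weights are unrestricted. BBFK's Proposition 5 gives $N(n,k)=O\big(\binom{n+k}{n}\big)$.

**Theorem 3** *For all $n\ge2$ and $k\ge1$,*
$$N(n,k)\ \ge\ 25^{-\min(n,k)}\binom{n+k}{n}.$$
*In particular, $N(n,k)=\Theta(k^n)$ for fixed $n$, and $N(n,k)=\Theta(n^k)$ for fixed $k$.*

The proof uses two counters. When negative bids are plentiful, each good stores one digit. When goods are plentiful, each negative bid stores one digit, namely the good assigned to it.

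**Lemma 2** *If $n\ge2$, $K\ge2$ and $k\ge(2K+2)n$, then $N(n,k)\ge K^n$.*

**Lemma 3** *If $k\ge1$, $K\ge2$ and $n\ge(2K+2)k$, then $N(n,k)\ge K^k$.*

## 5 Conclusion

Under its own assumptions, the binomial bound for the DC auction algorithm has the correct order whenever the number of goods or the number of negative bids is fixed. No demand oracle makes the algorithm polynomial, even for unit-weight bids. Our auctions are highly structured, so these results do not conflict with the good performance observed on random instances.

We have not determined whether some rule that uses earlier iterates or the positive bids makes the whole algorithm polynomial. Any polynomial implementation must use information beyond that allowed in Definition 2.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

We use a standard exact-penalty estimate.

**Lemma 4** *Let $Q$ be as in Definition 1, and let $V(y)=\sum(y_v-y_{v'}-q)_+$, summed over its constraints. If $G$ is $C$-Lipschitz in the maximum norm and $\Lambda>C$, then the minimizers of $G+\Lambda V$ are exactly the minimizers of $G$ on $Q$.*

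*Proof.* Draw an arc $v'\to v$ of length $q$ for each constraint. There is no negative cycle, because $Q\ne\emptyset$. Given $y$, set $\bar y_v=\min_{v'}(y_{v'}+\operatorname{dist}(v',v))$. Then $\bar y$ satisfies the constraints. Summing violations along a simple shortest path gives $0\le y_v-\bar y_v\le V(y)$. So $\bar y-\bar y_0\mathbf 1$ lies in $Q$, within distance $V(y)$ of $y$. If $V(y)>0$, this point has a smaller value of $G+\Lambda V$ than $y$. □

*Proof of Proposition 1.* Put $H=2X+3$, $P=2H$ and $\rho(x)=\max_{0\le v\le n}(-H-x_v)$.

Given a nonempty proper set $S$ of nodes with offsets in $[0,H]$, extend the offsets by $\beta_v=-H$ for $v\notin S$. Let $[S,\beta]$ be the bid with values $b_v=P+\beta_v-\beta_0\ge0$ for $v\ge1$. With $z_v=\beta_v-x_v$, its utility per unit at $p(x)$ is
$$\max\big(\max_{v\in S}z_v,\ \rho(x)\big)-\beta_0 .$$
On the box $\|x\|_\infty\le X+1$ we have $z_v>\rho(x)$ for all $v\in S$.

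*Switches.* Shift the offsets of each switch so that their minimum is 0. Place the bid $[S,\beta]$ with weight $-w$. Place the bids $[S,\beta+1]$ and $[\{v\},\beta_v]$, for $v\in S$, each with weight $w$. Add $w$ units of each good in $S\setminus\{0\}$ to the supply. For $|S|=2$ this is Klemperer's four-bid pattern, described in BBFK's Example 2.

The function $z\mapsto\max(z+1,\rho)-\max(z,\rho)$ is nondecreasing. So the signed utility of this group is, up to a constant,
$$w\max_{v\in S}\Big(\max(z_v+1,\rho)+\sum_{v'\in S\setminus\{v\}}\max(z_{v'},\rho)\Big).$$
This is convex in $x$, so the group is valid.

*Constraints and costs.* We have $(x_v-x_{v'}-q)_+=\max(-x_v,-q-x_{v'})+x_v$. To represent $\lambda$ times this term, place a positive bid of weight $\lambda$ on $\{v,v'\}$, with the offsets $0,-q$ shifted to have minimum 1. If $v\neq0$, add $\lambda$ units of good $v$ to the supply. Do this for every constraint, with $\lambda=\Lambda:=\|c\|_1+2W+1$. Represent each nonzero cost term $c_vx_v$ in the same way, using $|c_v|(\operatorname{sign}(c_v)x_v+X+1)_+$.

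The resulting list is valid, and the total supply is at most the total weight. For irredundancy, note that a bid's values determine its extended offsets, since the least of these is $-H$. A negative bid has at least two offsets above $-H$, and the least of them is 0. A positive bid either has only one such offset, or the least of them is 1.

Part 3 is now immediate. On the box, each negative bid demands exactly the leaders of its switch. If $0\notin S$, then at zero prices it demands the goods of $S$ with largest offset, just as at $p(0)$. This proves part 1.

Finally, for a constant $\kappa$,
$$u_+(p(y))+\langle t+s(\theta),p(y)\rangle\ \ge\ \kappa+G_\theta(y)+\Lambda V(y),$$
with equality on the box. The function $G_\theta$ is $(\|c\|_1+2W)$-Lipschitz, so Lemma 4 gives part 2. □

### A.2 Proof of Lemma 1

Let $x'$ be the configuration after the step, let $y$ satisfy the stops, and put $\eta=\delta(y-x')$. The *increment* of a wall is its penalty at $y$ minus its penalty at $x'$. The increment of a stop is 0. We must show that the increments sum to at least $f(\eta_h-\eta_a)$, with equality only if $\eta$ is constant.

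Say that a wall or stop *carries* $\varphi$ from $v$ to $v'$ if its increment is always at least $\varphi(\eta_{v'}-\eta_v)$. It does so *firmly* if equality forces $\eta_v=\eta_{v'}$. The following rules follow from the form of the penalties. In rules 2 and 3, the ends of the wall are named so that $x_{v'}-x_v$ changes by $\delta$ during the step.

1. A wall that is tight before and after the step firmly carries any $\varphi$ with $|\varphi|\le\alpha-\frac12$.
2. A *broken* wall, tight only before the step, carries some $\tilde\alpha\in\{\alpha^+,\alpha^-\}$ from $v$ to $v'$, by convexity. Here $|\tilde\alpha-\alpha|<\frac12$.
3. A *new* wall, tight only after the step, has increment $2\alpha(\eta_{v'}-\eta_v)_+$. It firmly carries any $\varphi\in(0,2\alpha)$ from $v$ to $v'$.
4. A stop that is binding at $x'$ and prevents an increase of $\delta(x_{v'}-x_v)$ firmly carries any $\varphi>0$ from $v$ to $v'$.
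5. A wall that is not tight before the step carries 0. Its form starts at a nonzero integer and changes by at most 1, so its penalty at $x'$ is 0.

It suffices to route a flow of value $f$ from $a$ to $h$ according to these rules, so that every broken wall carries its $\tilde\alpha$ and the firm carriers connect all nodes. Summing the inequalities then proves the claim. We use induction on $i$, for both signs of $\delta$.

*The chain $C_0$.* Each step ends at a new wall or a stop. In a free step, this carries $f\in(0,1)$. In a light step, the broken wall carries $\tilde\alpha$, and the new wall or stop carries $f-\tilde\alpha\in(0,2A)$.

*A step within a stride of $C_i$.* The upper wall of the stride and the lower wall of the resting foot remain tight. Suppose $f'$ is suitable for the inner step. Then the inner chain as a whole carries $f'$ from the resting foot to the moving foot, with equality only if $\eta$ is constant on it. This holds for either moving foot, because the inner direction is $\delta$ if $g'$ moves and $-\delta$ if $g$ moves.

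If the step starts in the interior of the stride, take any force $f$ that the induction hypothesis provides for the inner step. Route it through the resting foot's lower wall, the inner chain and the upper wall. Since $f\le2A+2i-\frac32$, rule 1 applies to both walls.

If the step starts at an endpoint of the stride, then the moving foot's lower wall is broken and the inner step is free. Take $f=2A+2i-\frac12$. Send $\tilde\alpha$ from $a$ to the moving foot through the broken wall. Send $f-\tilde\alpha\in(0,1)$ through the resting foot's lower wall and the inner chain. The upper wall carries all of $f$ to $h$, by rule 1.

In both cases the firm carriers connect $a$, the inner chain and $h$.

*A step across a pause of $C_i$.* Only $h$ moves. Both feet have tight lower walls, and the inner chain is at an end of its range. The feet of the inner chain, if it has any, therefore have tight lower walls as well, and so on recursively. Hence walls covered by rule 1 connect all nodes other than $h$.

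The step ends at a stop of $C_i$, or at an endpoint of a stride whose upper wall is new. Call the following path from $a$ to $h$ the *final path*: in the first case, that stop; in the second, the lower wall of that stride's foot followed by the new upper wall. If the step is free, no wall is broken, and we send $f\in(0,1)$ along the final path.

Otherwise the step leaves a stride, with moving foot $v$, and breaks its upper wall. Take $f=2A+2i+\frac12$. The broken wall must carry $\tilde\alpha$ from $v$ to $h$. Send half of $\tilde\alpha$ to $v$ through its own lower wall. Send the other half through the other foot's lower wall and the binding stop of the inner chain. This stop has the direction required by rule 4, because traversing the stride in direction $\delta$ takes $v$ as far as the inner chain allows.

Send the remaining $f-\tilde\alpha\in(0,1)$ along the final path, which connects $h$ firmly. Each lower wall carries less than $\tilde\alpha/2+1<A+i+\frac54$. This is at most $2A+2i-\frac32$, so rule 1 applies.

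The two heavy forces introduced at level $i$, namely $2A+2i\pm\frac12$, lie in the stated interval. □

### A.3 Proof of Proposition 2

List the steps of $C_i$ with $\delta=1$ in order. We claim that the list begins with $i+1$ non-light steps and ends with $i$ non-light steps. In between, it consists of blocks of $A-1=2d$ light steps, separated by at most $2i$ non-light steps.

This is clear for $i=0$. For $i\ge1$, each stride reproduces the pattern of light steps of $C_{i-1}$, and each pause adds one non-light step. The same induction applies to $\delta=-1$, so the direction of the inner chain does not matter. Between the light blocks of successive strides there are $(i-1)+1+i=2i$ non-light steps. This proves the claim.

In $C_d$, two non-light steps in the same consecutive run are at most $2d-1$ apart. Two in different runs are at least $2d+1$ apart. So at least one of the steps starting at $\tau$ and $\tau+2d$ is light. Neither is free, since $1\le\tau<T$.

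If both steps are light, give each the force $2A$. Otherwise give the heavy step its suitable force $f\in[2A+\frac32,3A-\frac12]$, and give the light step $4A-f\in[A+\frac12,2A]$. The objective is the sum of the two objectives in the definition of a suitable force. Lemma 1 and $y_0=0$ give the result. □

### A.4 Proof of Theorems 1 and 2

We turn the double chain into a network program. The stops become constraints, and each wall is represented by switches on additional nodes. These nodes are attached to the original ones by equality constraints, so each $x(\tau)$ extends uniquely to them. No switch will contain node 0.

*Reaching $x(1)$.* The following additions are made in both proofs. For every foot $v$, at every level of either chain, add the constraints
$$0\le x_v-x_v(1)\le x_h-1 .$$
They hold at every $x(\tau)$, because in each step every node either rests or moves with $h$. On $Q$ they imply $\|x-x(1)\|_\infty\le x_h-1$.

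Add two nodes $o,o'$ with constraints $x_o=x_h+1$ and $x_{o'}=0$. Add a switch with form $x_o-x_{o'}-1$, whose weight $w_0$ is one more than $\|c\|_1$ plus twice the total weight of the other switches. At the point $0$ this form is negative, so by (1) the penalty on $Q$ is $w_0y_h$. The rest of $G_\theta$ is $(w_0-1)$-Lipschitz. Hence every setting at $0$ leads to $x(1)$.

By Proposition 1, the first iteration from $p^0=0$ is strict and gives $p^1=p(x(1))$. At each $x(\tau)$ the form of the added switch is positive, so its penalty vanishes on $Q$ from then on.

*Proof of Theorem 2.* Use the cost $-4Ax_h$. Give each node $v$ of the double chain, including node 0, two copies $v^-,v^+$ constrained to equal $x_v$. Number all the minus copies before all the plus copies. Represent a wall $x_v-x_{v'}-q$ of strength $\alpha$ by two switches of weight $\alpha$, with forms
$$x_{v^-}-x_{v'^+}-q\qquad\text{and}\qquad x_{v^+}-x_{v'^-}-q .$$

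The lexicographic oracle selects the leader with the lowest number. At a tight wall it therefore selects $v^-$ in the first switch and $v'^-$ in the second. By (1), this gives $\alpha^+=\alpha^-=\alpha$. At a wall that is not tight, both switches give the required one-sided penalty.

The penalties are thus balanced at every $x(\tau)$. Propositions 1 and 2 give $p^\tau=p(x(\tau))$ for $1\le\tau\le T$, and all of these iterations are strict. There are $O(d)$ nodes and constraints, and $O(dK)$ switches. We may take $X=O(R_d)$, so the size bounds follow from Proposition 1. □

*Proof of Theorem 1.* Take $K=2$ and the cost $-4AMx_h$, where $M$ is chosen below. Represent a wall $x_v-x_{v'}-q$ of strength $\alpha$ by $M$ switches. Each has two private nodes $i,i'$, the form $x_i-x_{i'}$ and weight $2\alpha$. For each switch, an independent fair coin decides between the constraints
$$x_i=x_v,\quad x_{i'}=x_{v'}+q\qquad\text{and}\qquad x_{i'}=x_v,\quad x_i=x_{v'}+q .$$
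Apply Proposition 1 with a value $X=2^{O(d)}$ that does not depend on the coins, and split all bids into unit-weight bids. The list of negative bids does not depend on the coins.

Given a setting and a wall, let $\vartheta_r$ be the mass that the wall's $r$th switch puts on the node attached to $v$. On $Q$, the function $G_\theta/M$ is the objective of Proposition 2, with
$$\alpha^+=\frac{2\alpha}{M}\sum_{r=1}^M\vartheta_r .$$
Walls that are not tight automatically have the required penalties.

Fix the oracle's seed and an integer $1\le\tau<T$. Consider its answer to the price $p(x(\tau))$ in iteration $\tau$. Condition on the coins of all walls that are not tight at $x(\tau)$. This determines $p(x(\tau))$, since for a tight wall both outcomes of a coin give the same coordinates. It therefore determines the answer. The answer in turn determines the mass on each private node, as that node belongs to only one switch.

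For a tight wall, the $\vartheta_r$ are thus conditionally independent, lie in $[0,1]$ and have mean $\frac12$. Hoeffding's inequality gives
$$\Pr\big[|\alpha^+-\alpha|\ge\tfrac12\big]\le2\exp\big(-M/(8\alpha^2)\big).$$
We have $\alpha<3A=O(d)$, and there are $2^{O(d)}$ pairs of a wall and a time $\tau$. So some $M=O(d^3)$ makes the probability of any imbalance at most $2^{-d}$.

This holds for every seed. By averaging, some fixed outcome of the coins makes the probability of any imbalance, over the seed, at most $2^{-d}$. For a deterministic oracle that probability must then be 0.

When there is no imbalance, Propositions 1 and 2 give $T\ge2^d$ strict iterations. There are $O(d)$ walls, and hence $O(d^4)$ nodes, switches and constraints. All weights before splitting are polynomial in $d$, so the number of unit-weight bids is too. □

### A.5 Proof of Proposition 3

The function $u_+$ is the sum of the convex functions $u_+-u_-$ and $u_-$. So the convex hull of the positive bids' demand set at $p^j$ is $\operatorname{conv}(D(p^j)+D_-(p^j))$, and by (b) it contains $t+s^{j-1}$. Strong substitutes demand sets are $M^\natural$-convex, and a sum of such sets contains all integer points of its convex hull (Murota, 2003, Chapter 4). Thus the required $s^j$ exists.

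The gaps $\gamma_j=L(p^j)-\min L$ are nonincreasing. At an integer price that does not minimize $L$, some step in $\pm\{0,1\}^n$ lowers $L$ by at least 1 (BBFK, Lemma 5). Hence the gaps are integers, and there is a minimizer $p^*$ with $\|p^*-p^0\|_\infty\le\gamma_0$. Put
$$E_j=u_-(p^*)-u_-(p^j)+\langle s^j,p^*-p^j\rangle\ge0 .$$
Then $E_0\le2W_-\gamma_0$.

The vector $-s^{j-1}$ is a subgradient of $u_-$ at $p^{j-1}$, and $s^j-s^{j-1}$ is a subgradient of $L$ at $p^j$. These two facts give, in turn,
$$E_{j-1}-E_j\ \ge\ \langle s^{j-1}-s^j,p^*-p^j\rangle\ \ge\ \gamma_j .$$
Summing yields $J\gamma_J\le2W_-\gamma_0$. The argument applies from any iteration of the run, so the gap halves every $4W_-$ iterations. Once it is 0, the next iteration stops the algorithm. □

### A.6 Proof of Theorem 3

In both lemmas we construct a sequence of strict iterations whose bundles are uniquely demanded at some price. Any such sequence can be continued to a regular run.

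*Proof of Lemma 2.* Write $\xi_i=(-1)^ix_i$. Use the cost $-\sum_{i=1}^n2^i\xi_i$ and no constraints. Place a two-node switch of weight $w=2^{n+1}$ on each of the hyperplanes
$$\xi_i=rK^{i-1}\quad(1\le i\le n,\ 0\le r\le K),$$
$$\xi_i+\xi_{i-1}=rK^{i-1}\quad(2\le i\le n,\ 1\le r\le K).$$
There are at most $(2K+2)n$ of them.

A state $\pi\in\{0,\dots,K\}^n$ denotes the point with $\xi_i=\pi_iK^{i-1}$. The procedure Count($i$) starts with $\pi_i=0$ and $\pi_l=K$ for $l<i$. It repeats the following $K$ times: raise $\pi_i$ by one and, if $i>1$, simultaneously reset $\pi_{i-1}$ to 0 and then call Count($i-1$). Count($n$) makes at least $K^n$ moves.

A move raises $\xi_i$ by $K^{i-1}$ and, if $i>1$, lowers $\xi_{i-1}$ by the same amount. It therefore lowers the cost, and its segment lies in $n-1$ independent hyperplanes of our list. Subdivide each segment wherever it meets a hyperplane that does not contain it. We show that each resulting piece, from $x$ to $x'$, is a strict iteration.

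Let $\ell_1,\dots,\ell_{n-1}$ be the forms of those $n-1$ hyperplanes. Let $\ell_n$ be the form of a listed hyperplane through $x'$ that does not contain the piece. These $n$ independent forms correspond to a spanning tree on the nodes. So $x'$ is integral, and
$$\langle c,y-x'\rangle=\sum_{r=1}^n\mu_r\ell_r(y),$$
where each $\mu_r$ is, up to sign, the sum of the costs in a subtree not containing node 0. This is a nonempty signed sum of distinct powers of two, so $0<|\mu_r|<w$. Choose the signs of the forms so that every $\mu_r>0$. Then $\ell_n(x)>0$, since the cost decreases along the piece.

Take a point $z$ near the midpoint of the piece that lies on none of the hyperplanes and has $\ell_r(z)>0$ for all $r$. Let $\theta$ be the unique setting at $z$, so that $s(\theta)$ is uniquely demanded at $p(z)$. Every hyperplane either contains the piece or misses its relative interior. Hence $\theta$ is also a setting at $x$ and at $x'$, and its penalties vanish at $x'$. For $y\ne x'$,
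$$G_\theta(y)-G_\theta(x')\ \ge\ \sum_{r=1}^n\big(\mu_r\ell_r(y)+w(-\ell_r(y))_+\big)\ >\ 0 .$$
So $\theta$ leads to $x'$, and Proposition 1 applies. □

*Proof of Lemma 3.* Write $z(v)=-x_v$. For $j=1,\dots,k$, take one switch with zero offsets on the nodes $h_j,g_{j,0},\dots,g_{j,2K}$. Its leaders are the nodes with largest $z$. Put $r_j=g_{j,0}$, and let $r_0$ be node 0. Constrain any unused nodes to be 0.

Define $B_0=0$, $a_j=B_{j-1}+1$, $B_j=2Ka_j$ and $F_j=(3K+2)j$. The constraints are $z(r_j)\ge0$ and, for $1\le i\le2K$,
$$z(g_{j,i})\le C_{j,i}:=\begin{cases}ia_j,& i\text{ even},\\ ia_j-B_{j-1}+z(r_{j-1}),& i\text{ odd}.\end{cases}$$
The cost is $-\Psi$, where
$$\Psi=\sum_{j=1}^k\Big(F_jz(h_j)+\sum_{i=1}^{2K}z(g_{j,i})-(F_{j+1}-1)z(r_j)\Big).$$
Every switch has weight $w=n\|c\|_1+1$.

Call $\pi\in\{0,\dots,2K\}^k$ *admissible* if $\pi_j=2K$ whenever $\pi_{j+1}$ is odd, with the convention $\pi_{k+1}=0$. Let $\theta^\pi$ select $g_{j,\pi_j}$ in switch $j$. The switches are disjoint, so $s(\theta^\pi)$ is uniquely demanded at some price.

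We claim that, for admissible $\pi$, the setting $\theta^\pi$ leads to the point $x^\pi$ given by
$$z(r_j)=\begin{cases}B_j,&\pi_{j+1}\text{ odd},\\0,&\text{otherwise},\end{cases}\qquad z(h_j)=\pi_ja_j,\qquad z(g_{j,i})=\min(\pi_ja_j,C_{j,i})\quad(i\ge1).$$

Requiring each selected node to be a leader adds difference constraints. The penalties vanish when these hold, and are always at least $w/n$ times their total violation. By Lemma 4, it suffices to show that $x^\pi$ uniquely maximizes $\Psi$ on $Q$ under these additional constraints. Direct substitution shows that it is feasible.

Put $U_j=C_{j,\pi_j}$ if $\pi_j\ge1$, and $U_j=z(r_j)$ if $\pi_j=0$. Every feasible point satisfies
$$z(h_j)\le U_j,\qquad z(g_{j,i})\le\min(U_j,C_{j,i})\quad(i\ge1),\qquad 0\le z(r_j)\le U_j .$$
Substituting the first two bounds into $\Psi$ gives an upper bound $\hat\Psi$ that depends only on the $z(r_j)$. It is attained only when those bounds hold with equality. There are two cases for each $j$.

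- If $\pi_{j+1}$ is odd, the slope of $\hat\Psi$ in $z(r_j)$ is at least $F_{j+1}-(F_{j+1}-1)=1$. Admissibility gives $z(r_j)\le U_j=B_j$.
- Otherwise the slope is at most $F_j+2K+K-(F_{j+1}-1)=-1$. The three positive terms come from $h_j$, the nodes $g_{j,i}$ with $i\ge1$, and the nodes $g_{j+1,i}$ with $i$ odd.

So the stated values of $z(r_j)$ are uniquely optimal. They give $U_j=\pi_ja_j$, which proves the claim.

At $x^\pi$, the node $g_{j,\pi_j+1}$ is a leader whenever $\pi_j<2K$, because $C_{j,\pi_j+1}\ge\pi_ja_j+1$. If $j>1$ and $\pi_j$ is odd, then $r_{j-1}$ is also a leader. So step (a) may raise $\pi_j$ by one, and if $\pi_j$ is odd it may simultaneously reset $\pi_{j-1}$ to 0. If the new state is admissible, the iteration is strict, because $z(h_j)$ changes.

The procedure Count($j$) starts with $\pi_j=0$, all lower digits equal to $2K$, and all higher digits even. It repeats the following $K$ times:

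1. Raise $\pi_j$ by one.
2. Raise $\pi_j$ by one again. If $j>1$, simultaneously reset $\pi_{j-1}$ to 0, and then call Count($j-1$).

All states visited are admissible, and Count($k$) makes at least $K^k$ moves. Proposition 1 completes the proof. □

*Proof of Theorem 3.* Let $\mu=\min(n,k)$ and $r=\max(n,k)/\mu$. Then $\binom{n+k}{n}\le(e(1+r))^\mu$. If $r<8$, this is less than $25^\mu$, and the bound is trivial.

If $r\ge8$, put $K=\lfloor r/2\rfloor-1\ge r/4$. Lemma 2 or Lemma 3 gives $N(n,k)\ge K^\mu$. Since $e(1+r)\le 9er/8\le13K$, the bound follows. The last sentence of the theorem follows by combining it with BBFK's upper bound. □
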